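# Interpolation Decides the Stability of Deep Dynamic Sampling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic sampling block predicts offsets from a feature map and uses them to resample that map. The offset branch adds gradient variance in every block, which suggests that deep stacks must have exploding gradients. We show that, at random initialization, the outcome is decided by the Lebesgue constant $\Lambda$ of the interpolation kernel. If $\Lambda=1$, a fixed small weight scale keeps the gradient variance bounded uniformly in depth, width and resolution. If $\Lambda>1$ and the offset convolution is large enough, the worst-case variance through $L$ blocks in dimension $d$ is $\Lambda^{(d+o(1))L^2}$ at every positive weight scale. Bilinear interpolation is of the first kind, while bicubic and variance-preserving cosine interpolation are of the second. For bilinear interpolation with normalized offsets, we also find the amplification at small offsets up to constants and prove exponential growth at large offsets.

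## 1. Introduction

Learned resampling is a standard component of vision models [2, 6]. Morle and Zaffino [10] reduced these methods to one operator, warping. They studied the SelfWarp block, in which a convolution of the feature map supplies the offsets. From the statistics of one block, they argue that the offset branch raises the backward variance and causes exploding gradients. They also compare a mean-preserving interpolation kernel with a variance-preserving one, and expect explosion with both.

We ask: *for which kernels can an arbitrarily deep SelfWarp network have bounded gradients, at a weight scale that does not shrink with depth?*

Multiplying one-block bounds cannot answer this. A bilinear block amplifies some perturbations however small its weights are, and its blur does not damp constant perturbations. We prove that the amplification nevertheless fails to compound. The offset branch creates gradient only where the image has contrast, and interpolation uses that contrast up. A kernel that can overshoot is instead able to regenerate contrast, and its gradient variance grows faster than any exponential.

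### 1.1. Dynamic Sampling Networks

The closest work is [10], which stabilizes training by normalizing the input of the offset branch and then detaching that branch or reducing its gain. Muser et al. [11] build PDE solvers from bilinear self-warps and motivate them through conservation laws and a kinetic limit. The blur of bilinear warps and the amplification of cubic warps under prescribed translations are analyzed in [15]. We know of no earlier depth-uniform gradient bound for data-dependent offsets of fixed scale.

### 1.2. Signal Propagation

Mean field theory separates ordered from chaotic initializations in the limit of infinite width [12, 13, 14]. A SelfWarp block has only $d$ offset channels, so its offsets remain random however wide the network is. Our estimates hold at finite width and assume no independence between pixels.

### 1.3. Related Ideas in Analysis

A warp is a semi-Lagrangian step. The numerical diffusion and sup-norm stability of monotone interpolation are classical [3], and our dichotomy resembles Godunov's barrier between monotonicity and accuracy [5]. Mean-square estimates for random transport schemes appear in [1, 4], where the displacement does not depend on the solution. Controlling a linearized equation through a convex weight in the underlying solution is an idea from the theory of harmonic maps with small image [7, 8]. We adapt it so that the convexity gain comes from interpolation.

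## 2. Warping Networks

An image is an $n$-periodic map $x:\mathbb Z^d\to\mathbb R^N$. Sums over pixels $v$ run over one period. We write $\|x\|^2=\sum_v|x(v)|^2$ and $\|x\|_\infty=\max_v|x(v)|$.

A *kernel* is an even, continuous, compactly supported, piecewise $C^1$ function $\varphi$ that equals $1$ at $0$ and vanishes at the other integers. For $t\in\mathbb R^d$ we write $\varphi(t)=\prod_i\varphi(t_i)$. The interpolant and the Lebesgue constant are

$$\tilde x(t)=\sum_{u\in\mathbb Z^d}x(u)\varphi(t-u),\qquad \Lambda=\max_{t\in\mathbb R}\sum_{j\in\mathbb Z}|\varphi(t-j)|\ge1 .$$

We call $\varphi$ *averaging* if $\varphi\ge0$ and $\sum_j\varphi(t-j)=1$ for all $t$.

Let $\mathcal R\subset\mathbb Z^d$ be the centered cube of odd side $k$, and let $p_x(v)=k^{-d/2}(x(v+r))_{r\in\mathcal R}$ be the patch at $v$. A block computes

$$x^+(v)=\tilde x(v+\varepsilon(v)),\qquad \varepsilon(v)=\sigma W g(p_x(v)).\tag{1}$$

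The matrix $W$ has $d$ rows and standard Gaussian entries, independent within and between blocks. For $\sigma,\kappa>0$ we consider two types of block.

- A **plain** block has $g(p)=(1,\kappa p)$. This is SelfWarp with Gaussian biases and convolution weights.
- A **normalized** block uses any $C^1$, $\kappa$-Lipschitz map $g$ into a Euclidean unit sphere. The main example is RMS normalization, $g(p)=(1,\kappa p)/\sqrt{1+\kappa^2|p|^2}$.

Thus $\sigma$ sets the offset scale in pixels, and $\kappa$ sets the sensitivity to the data. We take inputs with $\|x_0\|_\infty\le1$, which is equivalent to entries of order one together with fan-in scaling of the weights.

### 2.1. Measuring Gradient Growth

Given the earlier blocks, each sampling point has a density. The network is therefore almost surely differentiable at a given input. A perturbation $h$ propagates by

$$h^+(v)=\tilde h(v+\varepsilon(v))+\nabla\tilde x(v+\varepsilon(v))\,\dot\varepsilon(v),\qquad \dot\varepsilon(v)=\sigma W\,Dg(p_x(v))\,p_h(v).\tag{2}$$

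Write $(x_L,h_L)$ for the state after $L$ blocks. For plain blocks, define

$$A_L=\sup\{\mathbb E\|h_L\|^2:\ n,N\ge1,\ \|x_0\|_\infty\le1,\ \|h_0\|=1\}.$$

Define $A_L^\circ$ in the same way for normalized blocks, with the supremum also over $g$. If independent unit white noise is backpropagated from the output, $\mathbb E\|h_L\|^2$ is the variance of the input gradient in direction $h_0$. So $A_L$ is the worst-case form of the backward variance ratio studied in [10].

## 3. Kernel Analysis

**Theorem 1.** *Fix $d$, $k$, $\varphi$ and $\sigma$.*

*(a) If $\Lambda=1$, there are $\kappa_0,C>0$ such that $A_L\le1+C\kappa^2$ for all $L$ and all $\kappa\le\kappa_0$.*

*(b) If $\Lambda>1$ and $k\ge k_0(\varphi)$, then for every $\kappa>0$,*

$$\lim_{L\to\infty}\frac{\log A_L}{L^2}=d\log\Lambda .$$

One can take $k_0$ to be any odd prime at least twice the number of taps of the one-dimensional kernel. For nonnegative kernels, $k_0=1$. For $d=2$ the theorem gives:

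| Kernel | $\Lambda$ | $A_L$ for small $\kappa$ |
|---|---|---|
| Bilinear | $1$ | at most $1+C\kappa^2$ |
| Keys bicubic [9] | $5/4$ | $(25/16)^{(1+o(1))L^2}$ |
| $\cos(\pi t/2)$ on $[-1,1]$ [10] | $\sqrt2$ | $2^{(1+o(1))L^2}$ |

In particular, the two kernels compared in [10] lie on opposite sides of the dichotomy.

### 3.1. Source of Stability

Apply a bilinear block to $x(v)=((-1)^{v_1},0)$ and $h(v)=(0,1)$. Equation (2) gives $A_1\ge1+4\sigma^2\kappa^2$, so the product bound $A_1^L$ is always exponential. We instead track

$$\mathcal H(x,h)=\sum_v(1+\delta|x(v)|^2)\,|h(v)|^2 .\tag{3}$$

Averaging unequal pixels lowers $|x|^2$, and so lowers $\mathcal H$ by an amount proportional to the squared contrast times $|h|^2$. The variance added by the offset branch has the same form. For a suitable $\delta\le1/10$ the loss exceeds the gain, and $\mathcal H(x_L,h_L)$ is a supermartingale. All proofs are in the supplementary material.

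## 4. Offset Scale Analysis

**Theorem 2.** *For the bilinear kernel there are $c,C>0$, depending only on $d$ and $k$, with the following properties.*

*(a) If $\sigma\le1$ and $\kappa\le c$, then $\sup_LA_L\le1+C\kappa^2$.*

*(b) If $\sigma\le1$ and $\sigma\kappa^2\le c$, then*

$$1+c\sigma\kappa^2\le\sup_LA^\circ_L\le1+C\sigma\kappa^2 .$$

*(c) For every $\kappa$ there is $c_\kappa>0$, depending on $\kappa,d,k$, such that for all sufficiently large $\sigma$ and all $L$, both $A_L$ and $A_L^\circ$ are at least $(c_\kappa\sigma)^L$. In the normalized case, RMS normalization already gives this growth.*

Bilinear networks thus have both a bounded phase and an exploding phase. With normalization, any sensitivity $\kappa$ can be stabilized by reducing $\sigma$. This remedy fails for more accurate kernels, at every convolution size.

**Theorem 3.** *Suppose that $\varphi$ reproduces quadratic polynomials, as the Keys kernel does. For all $k$, $\sigma$ and $\kappa$ there is $c>0$ with $A_L^\circ\ge c\sqrt L$ for all $L$.*

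## 5. Results for Larger Architectures

**Corollary 4.** *Let $\varphi$ be averaging, with parameters as in Theorem 1(a), 2(a) or 2(b). Allow the following layers between the blocks:*

1. *pixelwise, piecewise smooth, $1$-Lipschitz maps fixing the origin, such as ReLU and orthogonal $1\times1$ convolutions;*
2. *deformable convolutions $\sum_{r\in\mathcal R}P_r\,\tilde x(v+r+\varepsilon_r(v))$, with fixed matrices satisfying $\sum_r\|P_r\|\le1$ and fresh offsets $\varepsilon_r$ drawn as in (1);*
3. *residual maps $x\mapsto x+\beta_lf_l(x)$, with $\beta_l\ge0$, $\|f_l(x)\|_\infty\le1$ and $\|Df_l(x)\|_{2\to2}\le1$.*

*If $\|x_0\|_\infty+\sum_l\beta_l\le1$, then at every depth*

$$\mathbb E\|h_L\|^2\le1.1\,e^{4\sum_l\beta_l}\|h_0\|^2.$$

*The same bound holds with zero padding.*

The detached gradient of [10] omits the second term of (2). Denote the resulting perturbation by $h_L^{\rm det}$.

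**Corollary 5.** *For normalized bilinear blocks as in Theorem 2(b), and every $L$,*

$$\mathbb E\|h_L-h_L^{\rm det}\|^2\le C\sigma\kappa^2\|h_0\|^2,\qquad \sum_{l<L}\mathbb E\Big\|\frac{\partial x_L}{\partial W_l}\Big\|_F^2\le C\sigma\|x_0\|^2 .$$

In this regime the effect of detaching is controlled uniformly in depth. The squared gradients of the offset weights stay bounded even when summed over all blocks.

## 6. Conclusion

The Lebesgue constant separates kernels that admit depth-uniform gradient bounds from kernels whose worst-case gradient variance grows superexponentially. Theorem 2 is consistent with the finding in [10] that normalization and a small gain allow training with full gradients. It does not prove that finding, since we treat initialization and our normalization acts on patches rather than batches.

The lower bounds use particular inputs. Those in Theorems 1(b) and 2(c) also rely on rare weights, so they describe variance rather than a typical draw. Theorem 1(b) uses cyclic padding, and we leave it open for signed kernels with $k<k_0$. We have not located the boundary between the two bilinear phases.

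# Supplementary Material

Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$. Constants never depend on $n$, $N$ or the depth.

## 7. Interpolation Blur

For $t,\xi\in\mathbb R$, let

$$F(t,\xi)=\sum_j\varphi(t-j)e^{ij\xi},\qquad m(\xi)=\mathbb E|F(\sigma Z_1,\xi)|^2.$$

For an image $f$, define

$$\mathcal D(f)=\sum_{v,i}|f(v+e_i)-f(v)|^2,\qquad \mathcal E(f)=\|f\|^2-\mathbb E\sum_v|\tilde f(v+\sigma Z)|^2 .$$

**Lemma 6.** *If $\Lambda=1$, then either $\max m<1$ or $\varphi$ is averaging. In the second case $\mathcal E(f)\ge(\nu/d)\mathcal D(f)$, where*

$$\nu=\inf_{0<|\xi|\le\pi}\frac{1-m(\xi)}{|e^{i\xi}-1|^2}>0.$$

*Proof.* We have $|F|\le1$. If $m(\xi)=1$, then $|F(t,\xi)|=1$ for all $t$. Equality in the triangle inequality places $F(t,\xi)$ in the countable set $\{\pm e^{ij\xi}:j\in\mathbb Z\}$, so by continuity it is constant in $t$. Since $F(0,\xi)=1$ and $F(1,\xi)=e^{i\xi}$, we get $\xi\in2\pi\mathbb Z$ and $\sum_j\varphi(t-j)\equiv1$. Together with $\Lambda=1$, this gives $\varphi\ge0$.

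For an averaging kernel,

$$1-m(\xi)=\sum_jq_j(1-\cos j\xi),\qquad q_j=\mathbb E\sum_u\varphi(\sigma Z_1-u)\varphi(\sigma Z_1-u-j)\ge0.$$

The left side is positive outside $2\pi\mathbb Z$, so $q_j>0$ for some $j\neq0$. Hence $1-m(\xi)\ge c\xi^2$ near $0$, and $\nu>0$. Finally, the Fourier multiplier of $\mathcal E$ satisfies

$$1-\prod_am(\xi_a)\ge\max_a(1-m(\xi_a))\ge\frac\nu d\sum_a|e^{i\xi_a}-1|^2.\qquad\square$$

For the bilinear kernel, let $\theta$ be the fractional part of $\sigma Z_1$. Direct calculation gives

$$m(\xi)=1-\nu|e^{i\xi}-1|^2,\qquad \nu=\mathbb E\,\theta(1-\theta),\qquad c\sigma\le\nu\le\sigma\quad(\sigma\le1).\tag{4}$$

For the lower bound, restrict to $1/4\le|Z_1|\le1/2$. In the notation of [10], $2\nu=1-\Phi_{2,1}$.

## 8. Energy Derivation

Let $0<\delta\le1/10$. Put $\psi(x)=1+\delta|x|^2$ and $B(x,h)=\psi(x)|h|^2$. For a random vector $Y$, write $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$.

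**Lemma 7.** *If $X$ and $H$ take finitely many values and $|X|\le1$, then*

$$\mathbb EB(X,H)-B(\mathbb EX,\mathbb EH)\ge\tfrac\delta4\big(\operatorname{Var}H+\operatorname{Var}(X\otimes H)\big).$$

*Proof.* Let $\bar x,\bar h$ be the means and $V_x,V_h$ the variances. We use

$$|H|^2\ge|\bar h|^2+2\langle\bar h,H-\bar h\rangle,\qquad \big||X|^2-|\bar x|^2\big|\le2|X-\bar x|.$$

With Cauchy–Schwarz, these give

$$\mathbb E|X|^2|H|^2-|\bar x|^2|\bar h|^2\ge V_x|\bar h|^2-4|\bar h|\sqrt{V_xV_h}\ge\tfrac12V_x|\bar h|^2-8V_h.$$

The identity $X\otimes H-\bar x\otimes\bar h=(X-\bar x)\otimes\bar h+X\otimes(H-\bar h)$ gives $\operatorname{Var}(X\otimes H)\le2V_x|\bar h|^2+2V_h$. The left side of the lemma is therefore at least

$$(1-\tfrac{17}2\delta)V_h+\tfrac\delta4\operatorname{Var}(X\otimes H),$$

and $1-\frac{17}2\delta\ge\delta/4$. $\square$

For images with $\|x\|_\infty\le1$, put

$$y(v)=x(v)\otimes h(v),\qquad D=\mathcal D(h)+\mathcal D(y).$$

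On the lattice cube $\{u:|u-v|_\infty\le T\}$, let $M$ be the maximum of $|h|$, and let $\operatorname{osc}f$ be the diameter of the set of values of $f$. Define

$$U=U_T(v)=\operatorname{osc}h+M\operatorname{osc}x .$$

**Lemma 8.** *For $T\ge1$, we have $\sum_vU_T(v)^2\le CT^{2d}D$.*

*Proof.* For $u,u',w$ in the cube,

$$(x(u)-x(u'))\otimes h(w)=y(u)-y(u')+x(u)\otimes(h(w)-h(u))-x(u')\otimes(h(w)-h(u')).$$

Hence $U\le3\operatorname{osc}h+\operatorname{osc}y$. Bound each oscillation by the sum of the increments over the $O(T^d)$ edges of the cube. Then apply Cauchy–Schwarz and sum over $v$. $\square$

**Proposition 9.** *Let $\varphi$ be averaging and $\|x\|_\infty\le1$. Put $\gamma=\sigma^2\kappa^2$ for a normalized block, and $\gamma=\sigma\kappa^2$ for a plain block with $\kappa\le1$. Then*

$$\mathbb E\mathcal H(x^+,h^+)\le\mathcal H(x,h)-(c_1\delta\nu-C_1\gamma)D .$$

*The constants $c_1,C_1>0$ depend only on $d$, $k$, $\varphi$ and an upper bound for $\sigma$.*

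*Proof.* **Decomposition.** Fix $v$. Write $g=g(p_x(v))$, and let $\dot g$ be its derivative in direction $h$, so that $|\dot g|\le\kappa|p_h(v)|$. Gaussian regression gives

$$\varepsilon(v)=s_vZ,\qquad\dot\varepsilon(v)=\mu_vs_vZ+\zeta,\qquad s_v=\sigma|g|,\qquad\mu_v=\frac{\langle g,\dot g\rangle}{|g|^2},$$

where $\zeta$ is centered and independent of $Z$. We have $\sigma\le s_v\le\sqrt2\sigma$ and

$$\mathbb E\big[|\dot\varepsilon(v)|^2\mid Z\big]\le\sigma^2\kappa^2|p_h(v)|^2(d+|Z|^2).$$

Since $\mathcal H$ is a sum over pixels, only these one-pixel laws matter.

Take $T=C_0(1+|Z|)$, with $C_0$ so large that $sZ-j$ is outside the support of $\varphi$ whenever $0\le s\le2\sigma$ and $|j|_\infty>T-k$. Below, $M$, $U$ and $\operatorname{osc}$ refer to this $T$. Lemma 8 gives, for every fixed $a\ge0$,

$$\sum_v\mathbb E[T^aU^2]\le C_aD.\tag{5}$$

Evaluate all interpolants at $v+s_vZ$. Since the interpolation weights sum to one,

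$$|\tilde x-x(v)|+|\nabla\tilde x|\le C\operatorname{osc}x,\qquad|\tilde h-h(v)|\le\operatorname{osc}h .$$

By (2), $\mathbb E\mathcal H(x^+,h^+)=I_1+2I_2+I_3$, where

$$I_1=\sum_v\mathbb EB(\tilde x,\tilde h),\qquad I_2=\sum_v\mu_v\mathbb E\langle\psi(\tilde x)\tilde h,\nabla\tilde x\,s_vZ\rangle,\qquad I_3=\sum_v\mathbb E\,\psi(\tilde x)|\nabla\tilde x\,\dot\varepsilon|^2 .$$

**Gain and loss.** We have $|p_h(v)|\le M$ and $M\operatorname{osc}x\le U$, so (5) gives

$$I_3\le C\sigma^2\kappa^2D.\tag{6}$$

For $I_1$, apply Lemma 7 with the probability weights $\varphi(s_vZ-j)$. The density of $s_vZ$ is at least $2^{-d/2}$ times that of $\sigma Z$. With offset $\sigma Z$, the expected variances of $h$ and $y$ under these weights sum over $v$ to $\mathcal E(h)$ and $\mathcal E(y)$. Writing $B_v=B(x(v),h(v))$ and using Lemma 6, we obtain

$$I_1\le\mathcal H-c_1\delta\nu D+I_4,\qquad I_4=\sum_v\sum_{j\in\mathbb Z^d}\mathbb E[\varphi(s_vZ-j)]\,(B_{v+j}-B_v).$$

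For a normalized block, $s_v=\sigma$ and $\mu_v=0$. Then $I_2=I_4=0$, and the proposition follows.

**The term $I_4$ for plain blocks.** If $a_v(j)$ is even in $j$, the substitution $(v,j)\mapsto(v+j,-j)$ shows that

$$\sum_{v,j}\langle a_v(j),f(v+j)-f(v)\rangle=-\frac12\sum_{v,j}\langle a_{v+j}(j)-a_v(j),f(v+j)-f(v)\rangle .\tag{7}$$

Here $s_v=\sigma\sqrt{1+\kappa^2|p_x(v)|^2}$. For $|j|_\infty\le T-k$ we therefore have

$$|s_{v+j}-s_v|\le\sigma\kappa^2\operatorname{osc}x,\qquad|B_{v+j}-B_v|\le CMU .$$

Apply (7) with $a_v(j)=\mathbb E\varphi(s_vZ-j)$. Since $\varphi$ is Lipschitz,

$$|I_4|\le C\sigma\kappa^2\sum_v\mathbb E[T^{d+1}U^2]\le C\sigma\kappa^2D.$$

**The term $I_2$ for plain blocks.** Now

$$\mu_v=\frac{\kappa^2\langle p_x(v),p_h(v)\rangle}{1+\kappa^2|p_x(v)|^2},$$

so $|\mu_v|\le\kappa^2M$. Also $|\psi(\tilde x)\tilde h-\psi(x(v))h(v)|\le CU$. By (5), replacing $\mu_v\psi(\tilde x)\tilde h$ by $G_v=\mu_v\psi(x(v))h(v)$ changes $I_2$ by at most $C\sigma\kappa^2D$.

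Gaussian integration by parts gives

$$\mathbb E[\nabla\tilde x\,s_vZ]=\mathbb E[(|Z|^2-d)(\tilde x-x(v))].$$

What remains of $I_2$ is thus the left side of (7), with $f=x$ and

$$a_v(j)=\mathbb E[(|Z|^2-d)\varphi(s_vZ-j)]\,G_v.$$

Only $j\ne0$ contributes. For such $j$ we have $\varphi(-j)=0$, and hence $|\varphi(sZ-j)|\le Cs|Z|$. For $|j|_\infty\le T-k$ we also have

$$|G_v|\le C\kappa^2M^2,\qquad|G_{v+j}-G_v|\le C\kappa^2MU.$$

Combining these with the bound on $s_{v+j}-s_v$ gives

$$|\varphi(s_{v+j}Z-j)G_{v+j}-\varphi(s_vZ-j)G_v|\le C\sigma\kappa^2TMU .$$

The right side of (7) is then at most $C\sigma\kappa^2\sum_v\mathbb E[T^{d+3}U^2]$ in absolute value. So $|I_2|\le C\sigma\kappa^2D$. Adding the estimates proves the proposition. $\square$

### 8.1. Proof of the Stability Bounds

When $\Lambda=1$, every block preserves $\|x\|_\infty\le1$.

Suppose first that $\varphi$ is averaging. Take $\delta=C_1\gamma/(c_1\nu)$, and require the parameters to be small enough that $\delta\le1/20$. Proposition 9, applied conditionally at each block, gives

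$$\mathbb E\|h_L\|^2\le\mathcal H(x_0,h_0)\le(1+\delta)\|h_0\|^2 .$$

This proves Theorem 1(a) for averaging kernels. With (4), it also proves Theorem 2(a) and the upper bound in Theorem 2(b).

Otherwise $\rho=\max m<1$, by Lemma 6. Let $\kappa\le1$, and write the plain offset as $\sigma b+e(v)$, where $b$ is the bias column of $W$. The vector $e(v)$ is independent of $b$, and $|e(v)|$ is stochastically dominated by $\sigma\kappa|Z|$. By (2),

$$|h^+(v)-\tilde h(v+\sigma b)|\le C|e(v)|\max_{|u-v|\le C+\sigma|b|+|e(v)|}|h(u)|+C|\dot\varepsilon(v)| .$$

Bounding the squared maximum by a sum shows that this error has expected squared norm at most $C\kappa^2\|h\|^2$. By Parseval and the triangle inequality,

$$\mathbb E\|h^+\|^2\le(\sqrt\rho+C\kappa)^2\|h\|^2.$$

The factor is at most $1$ for small $\kappa$, which completes Theorem 1(a). $\square$

## 9. Superexponential Growth

We prove Theorem 1(b). Constants in this section may depend on $d,k,\varphi,\sigma,\kappa$.

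### 9.1. Upper Bound

Condition on the first $l$ blocks and let $R=\Lambda^{dl}$. Then $\|x_l\|_\infty\le R$, $|\nabla\tilde x_l|\le CR$, and each offset has standard deviation $s_v\le CR$. The inequality $s^{-d}e^{-|j|^2/8s^2}\le Cs|j|^{-d-1}$ gives

$$\mathbb P(\varphi(s_vZ-j)\ne0)\le CR(1+|j|)^{-d-1}.$$

The first term of (2) therefore has expected squared norm at most $CR\|h_l\|^2$. For the second term the bound is $CR^2\|h_l\|^2$. Multiplying over $l<L$ gives $A_L\le C^L\Lambda^{dL(L-1)}$.

### 9.2. Lower Bound

We construct a pattern that one block reproduces at a larger amplitude, with probability bounded below independently of that amplitude.

**The pattern.** Let $t_*$ attain $\Lambda$, and let $J$ be the smallest integer interval containing every $j$ with $\varphi(t_*-j)\neq0$. Fix an odd prime $n\ge2|J|$ and set $k_0=n$. Choose an $n$-periodic $\pm1$ sequence $a$ such that

$$a(j)\varphi(t_*-j)\ge0,\qquad a(j+|J|)=-a(j)\qquad(j\in J).$$

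Then $\tilde a$ takes both values $\pm\Lambda$.

The discrete Fourier transform of $a$ has no zeros. At frequency zero it is an odd integer. At another frequency, a zero would force $a$ to be constant, because $1+z+\dots+z^{n-1}$ is irreducible over $\mathbb Q$.

Take $N=1$ and $x_0(v)=S(v)=\prod_ia(v_i)$. For an image $z$, let $C_z$ be the matrix $(z(v+r))_{v,r}$, with both indices taken modulo $n$. By the preceding paragraph, $C_S$ is invertible.

**The targets.** The function $t\mapsto\tilde S(t,t_*,\dots,t_*)$ is piecewise $C^1$, with range $[-\Lambda^d,\Lambda^d]$. By Sard's theorem, for almost every $\lambda\in(\Lambda^{d-1},\Lambda^d)$ it takes the values $\pm\lambda$ with nonzero derivative, away from all integer translates of the breakpoints of $\varphi$. Fix such a $\lambda$, on which constants may now depend.

There are $\alpha>0$ and cubes $V_\pm$, centered at the two corresponding points, on which $|\partial_1\tilde S|\ge2\alpha$. Choose $\eta>0$ so small that every $z$ with $\|z-S\|_\infty\le\eta$ has three properties:

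- $|\partial_1\tilde z|\ge\alpha$ on $V_\pm$.
- The singular values of $C_z$ lie in a fixed interval $[c,C]$ with $c>0$.
- $\tilde z$ takes the value $\pm\lambda$ in the concentric half-size cube of $V_\pm$, by the intermediate value theorem.

These interpolants are uniformly Lipschitz. So each $V_\pm$ contains a subcube of fixed size on which $|\tilde z\mp\lambda|\le\eta$.

**One block.** Suppose that $x_l=\lambda^lz$ with $\|z-S\|_\infty\le\eta$. Let $W^*$ have a single nonzero entry $K>0$, at the center tap of the first row. Call the next block *good* if

$$|W-W^*|\le R_0,\qquad\|\lambda^{-l-1}x_{l+1}-S\|_\infty\le\eta,\qquad v+\varepsilon(v)\in V_{S(v)}+n\mathbb Z^d\ \text{ for all }v.$$

We claim that, for some $R_0$ independent of $K$, this has conditional probability at least $p(K)>0$, uniformly in $l$ and $z$.

Condition on the biases and on the taps outside the central cube of side $n$, restricting all of them to $[-1,1]$. In each row, the remaining taps $w$ contribute $\Gamma w$ to the offsets, where $\Gamma=\sigma\kappa k^{-d/2}\lambda^lC_z$. With $w^*$ the corresponding part of $W^*$, consider the parallelepiped

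$$w^*+\Gamma^{-1}\big[0,n\lceil\lambda^l\rceil\big)^{n^d}.$$

Its diameter is bounded above and its volume is bounded below, independently of $l$, $z$ and $K$. This determines $R_0$.

Under the uniform law on these parallelepipeds, one for each row, the offsets are jointly uniform modulo $n$. A fixed positive fraction of the volume therefore sends every pixel $v$ into the subcube of $V_{S(v)}$, and such weights are good. The Gaussian density is bounded below on $\{|W-W^*|\le R_0\}$, which proves the claim.

**Growth.** In a good block,

$$\dot\varepsilon(v)=\sigma\kappa k^{-d/2}Kh_l(v)e_1+O(R_0\|h_l\|_\infty).$$

Evaluate (2) at a pixel where $|h_l|$ is largest. For a sufficiently large fixed $K$,

$$\|h_{l+1}\|_\infty\ge\big(\lambda^l(c\alpha K-CR_0)-\Lambda^d\big)\|h_l\|_\infty\ge\lambda^l\|h_l\|_\infty .$$

Take $h_0$ to be a unit impulse and require $L$ good blocks. Then $A_L\ge p(K)^L\lambda^{L(L-1)}$, so $\liminf L^{-2}\log A_L\ge\log\lambda$. Now let $\lambda\uparrow\Lambda^d$.

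If $\varphi\ge0$, the same proof works with $n=1$ and $S\equiv1$, using only $V_+$. $\square$

## 10. Offset Scale Lower Bounds

### 10.1. Proof of Theorem 2(c)

Take $N=1$, with $x$ and $h$ depending only on $v_1$. Suppose that on a wide strip around $v_1=0$,

$$x=\begin{cases}-1&v_1<0,\\ a&v_1=0,\\ 1&v_1>0,\end{cases}\qquad h=q\,\mathbf 1_{v_1=0},\qquad|a|\le\tfrac14,\quad q>0.$$

Write the first row of $W$ as $(b,w)$, and put $u(v_1)=\sigma(b+\kappa\langle w,p_x(v)\rangle)$. The first offset coordinate is $u/\varrho$, where $\varrho=1$ for plain blocks and $\varrho=\sqrt{1+\kappa^2|p_x|^2}$ for RMS blocks. The other coordinates have no effect.

Consider the event

$$w_r\in[1,2]\ \text{ for all }r,\qquad0<|u(0)|\le\tfrac14,\qquad a\,u(0)\le0.$$

Given $w$, it allows $b$ an interval of length at least $1/(4\sigma)$ within a bounded range. Its probability is therefore at least $c/\sigma$ for $\sigma\ge1$, with $c$ depending on $\kappa,d,k$.

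On this event $u$ is nondecreasing in the interior of the strip. For large $\sigma$,

$$|u(\pm1)-u(0)|\ge\tfrac34\sigma\kappa k^{-d/2}>\tfrac14.$$

So pixels with $v_1\ne0$ sample away from the edge, and they keep their values of $x$ and $h$.

At $v_1=0$, the offset $\epsilon$ satisfies $|\epsilon|\le1/4$ and $a\epsilon\le0$. The slope of $\tilde x$ at the sampling point is $1+|a|$. Hence

$$a^+=a+(1+|a|)\epsilon\in[-\tfrac14,\tfrac14],\qquad q^+=(1-|\epsilon|)q+(1+|a|)\dot\epsilon .$$

We have $\dot u(0)\ge\sigma\kappa k^{-d/2}q$. For plain blocks, $\dot\epsilon=\dot u(0)$. For RMS blocks,

$$\dot\epsilon=\frac{\dot u(0)}\varrho-\frac{\kappa^2\epsilon aq}{k\varrho^2}\ge\frac{\dot u(0)}{\sqrt{1+\kappa^2}}.$$

In both cases $q^+\ge c\sigma q$.

The first offset coordinates are $O(\sigma)$ on this event, so the strip loses only $O(\sigma)$ pixels per block. Choosing $n$ large enough for $L$ steps gives amplification at least $(c/\sigma)^L(c\sigma)^{2L}$. $\square$

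### 10.2. Proof of Theorem 3 and the Lower Bound in Theorem 2(b)

In both statements the kernel reproduces constants. Take

$$x_0(v)=(\cos\xi v_1,0),\qquad h_0(v)=(0,1),\qquad \xi\in(0,\pi)\cap2\pi\mathbb Q.$$

Let $\ell$ be the unit-norm linear functional for which $\ell(p_x(v))$ is the patch mean of the second channel. Set $g=(\cos\kappa\ell,\sin\kappa\ell)$.

The second channels of $x$ and $h$ never change. In every block, $\varepsilon=\sigma We_1$ and $\dot\varepsilon=\sigma\kappa We_2$ are thus spatially constant and independent. Each block multiplies the complex amplitude of the first channel by $F(\varepsilon_1,\xi)$. Differentiating the product of these factors gives $L$ orthogonal terms, so

$$A_L^\circ\ge1+\tfrac12\sigma^2\kappa^2L\;\mathbb E|\partial_tF(\sigma Z_1,\xi)|^2\;m(\xi)^{L-1}.\tag{8}$$

By continuity, (8) holds for all $\xi\in[0,\pi]$.

For the bilinear kernel, $|\partial_tF|=|e^{i\xi}-1|$. Take $L$ large and choose $\xi$ with $\nu|e^{i\xi}-1|^2=1/L$. By (4),

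$$A_L^\circ\ge1+\frac{\sigma^2\kappa^2}{2e\nu}\ge1+\frac{\sigma\kappa^2}{2e}.$$

If $\varphi$ reproduces quadratics, the expansion of $e^{-it\xi}F(t,\xi)$ in $\xi$ has no linear or quadratic term, and its cubic term is imaginary. Uniformly in $t$, we get $|F|^2=1+O(\xi^4)$ and $|\partial_tF|=|\xi|+O(\xi^2)$. Taking $\xi=L^{-1/4}$ in (8) proves Theorem 3. $\square$

## 11. Proofs of the Corollaries

**Corollary 4.** We check the effect of each added layer on $\mathcal H$. The hypotheses keep $\|x\|_\infty\le1$ throughout.

A pixelwise map of type 1 increases neither $|x(v)|$ nor $|h(v)|$.

Each sample in a deformable convolution is a translate of a block with an off-center stencil. Proposition 9 applies to it, since its proof only needs the stencil to lie in $\{|r|_\infty\le k\}$. The output is a convex combination of zero and of contractions of these samples. By Lemma 7, $B$ is convex for $|x|\le1$, so $\mathbb E\mathcal H$ does not increase.

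A residual map changes $h$ by at most $\beta_l\|h\|$ in norm, and $x\otimes h$ by at most $2\beta_l\|h\|$. Since $\mathcal H=\|h\|^2+\delta\|x\otimes h\|^2$, it multiplies $\sqrt{\mathcal H}$ by at most $1+2\beta_l$. Multiplying these factors gives the bound.

Finally, Proposition 9 holds with the same proof for finitely supported images on $\mathbb Z^d$, because Gaussian tails make all the sums converge absolutely. Zero padding amounts to masking the output of each block, which is a map of type 1. $\square$

**Corollary 5.** Apply Proposition 9 with $\delta=1/10$. Section 8.1 ensures that $C_1\gamma\le c_1\nu/20$. Writing $D_l$ for the value of $D$ at depth $l$ and summing over blocks, we get

$$\sum_l\mathbb ED_l\le C\|h_0\|^2/\sigma.$$

Let $r_l=h_l-h_l^{\rm det}$, so that $r^+=\tilde r+\nabla\tilde x\,\dot\varepsilon$ at the sampling points. Given the earlier blocks, $\varepsilon(v)$ has the law of $\sigma Z$, and $\dot\varepsilon(v)$ is centered and independent of it. With (6), this gives

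$$\mathbb E\|r_{l+1}\|^2\le\mathbb E\|r_l\|^2+C\sigma^2\kappa^2\,\mathbb ED_l .$$

Summing over $l$ proves the first bound.

Since $|g|=1$, the derivatives of $x_{l+1}$ with respect to the entries of $W_l$ have total squared norm $\sigma^2\sum_v|\nabla\tilde x_l(v+\varepsilon(v))|_F^2$. Its conditional expectation is at most

$$C\sigma^2\mathcal D(x_l)\le C\sigma\,\mathcal E(x_l),$$

by the oscillation estimate in the proof of Lemma 8, followed by Lemma 6 and (4). Later blocks amplify these derivatives by at most $1.1$ in mean square. Since $\mathbb E\mathcal E(x_l)=\mathbb E\|x_l\|^2-\mathbb E\|x_{l+1}\|^2$, the sum over $l$ telescopes, which proves the second bound. $\square$
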